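# Trading Time for Mistakes in Online Learning of Bilinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an online learner gains from a rank constraint. An $n\times n$ bilinear classifier has $2n$ parameters, yet when the margin is polynomially small, the known guarantees are about $n^2$ mistakes in polynomial time and about $n$ mistakes in exponential time. We give a deterministic algorithm which, for every $D\le n$, makes $\tilde O(n^2/D)$ mistakes in time $2^{\tilde O(D)}$ per round on arbitrary separable sequences. The bound needs no spectral gap and is polylogarithmic in the inverse margin. It extends to non-separable data, rank $k$ matrices and polynomially parameterized models. Up to logarithmic factors, it meets the low-degree threshold for random quadratic equations.

## 1. Introduction

A bilinear model scores a feature matrix $X\in\mathbb R^{m\times n}$ by $\alpha^\intercal X\beta$. It has $m+n$ parameters instead of $mn$, so one expects it to be learned with fewer mistakes. Wu & Sun (2015) proposed an online algorithm with this motivation. Their analysis needs a gap between the two leading singular values, which they derive from a large margin. They left open other conditions for the gap, and the case of rank $k$.

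For small margins, it has been unclear whether the saving can be obtained without exhaustive search. Suppose that $\|X\|_{\rm F}\le1$ and that a rank $k$ matrix of norm $B$ separates the data with margin 1. Halving over a net makes $\tilde O(k(m+n))$ mistakes, in time exponential in $k(m+n)$. The bounds for efficient algorithms are either at least $B^2$ in the worst case, or at least $mn$. Once $B\ge\sqrt{mn}$, they gain nothing from the rank.

We prove a tradeoff between these extremes. For every $D\le k\min\{m,n\}$, our algorithm makes at most
$$5\,\mathrm{Loss}(W)+O\!\left(\frac{k^2mn}{D}\,L^3\right) \tag{1}$$
mistakes in time $2^{O(DL^2)}$ per round (Theorem 6). Here $W$ is any rank $k$ matrix of norm at most $B$, $\mathrm{Loss}(W)$ is its total hinge loss, and $L$ is a logarithmic factor. Take $k=1$, $m=n$, $B=n^{O(1)}$ and separable data. Then $n^{2-\epsilon}$ mistakes suffice in time $2^{\tilde O(n^\epsilon)}$, for every $\epsilon\in(0,1)$. Quasi-polynomial time improves on $n^2$ by any polylogarithmic factor.

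We multiply the model by all monomials of degree at most $D$ in each factor. This reduces the dimension per monomial by a factor of about $D^2$, but two difficulties arise. First, a label gives only the sign of a score, and the magnitudes may be very uneven. We therefore express the unknown monomial vector as an average over a known list of vectors, and predict so that these vectors contract. Second, the lifted examples are operators with uneven spectra. We clip their largest singular values, and show that a constant number of guessed indices accounts for the clipped part.

The result concerns computational complexity. The learner is improper, its constants are large, and we report no experiments. The upper bound is unconditional, while its optimality rests on a conjecturally hard testing problem (Proposition 8).

## 2. Related Work

Most online algorithms for matrices replace the rank by a norm (Kakade et al., 2012; Hazan et al., 2012), and their bounds grow polynomially with that norm. Cutting plane methods make $O(mn\log(mnB))$ mistakes on separable data (Maass & Turán, 1994; Vaidya, 1996), but ignore the rank. Halving (Littlestone, 1988) uses it at exponential cost. To our knowledge, for $m=n$ and $B\ge n$, no algorithm with time $2^{o(n)}$ per round was known to make $o(n^2)$ mistakes.

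The closest work is on polynomial equations. Multiplication by monomials is the basis of the XL algorithm (Courtois et al., 2000). Hsieh & Kothari (2022) refute $O(n^2/D)$ random quadratic equations in time $n^{O(D)}$, and prove a matching low-degree lower bound. Related liftings find rank 1 matrices in generic subspaces (Johnston et al., 2023; Dastidar et al., 2025), and similar tradeoffs hold for random and semirandom constraint satisfaction (Raghavendra et al., 2017; Guruswami et al., 2022). These results need randomness or genericity in the input, whereas we handle adaptively chosen inequalities. General reductions from learning to refutation (Vadhan, 2017; Daskalakis & Golowich, 2024) assume i.i.d. data and lose polynomial factors, so they do not give (1).

We borrow several tools. The determinant argument follows the second-order Perceptron (Cesa-Bianchi et al., 2005) and online leverage scores (Cohen et al., 2016). The hyperbolic cosine potential is due to Spencer (1977), and we use it in the Hilbert space form of Pinelis (1994). The sampling step is Maurey's empirical method (Pisier, 1981).

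## 3. The Model

### 3.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $A^*$ for the adjoint. Let $d=mn$. We identify matrices $X,W\in\mathbb R^{m\times n}$ with vectors $x,w\in\mathbb R^d$. Time counts operations on real numbers. Elementary functions have unit cost, and a symmetric eigendecomposition has polynomial cost.

### 3.2. The Bilinear Model

In each round the learner receives $X$ with $\|X\|_{\rm F}\le1$, predicts a label, and then sees the true label $y\in\{\pm1\}$. The sequence is finite and otherwise arbitrary. Define
$$\mathrm{Loss}(W)=\sum_{(X,y)}\,[1-y\langle W,X\rangle]_+ .$$

The learner is given $k\le\min\{m,n\}$, a number $B\ge1$ and an integer $J\ge0$. A *comparator* is a matrix $W^\star$ with
$$\operatorname{rank}W^\star\le k,\qquad\|W^\star\|_{\rm F}\le B,\qquad\mathrm{Loss}(W^\star)\le J.$$
For separable data we take $J=0$, and no horizon is needed. For $T$ arbitrary rounds we take $J=T$, since (1) is trivial when the loss exceeds $T$. Throughout,
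$$L=\lceil\ln(3dB(J+1))\rceil ,$$
and $D$ is an integer with $1\le D\le k\min\{m,n\}$.

Write $z=(U,V)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}$ and $w(z)=\operatorname{vec}(UV^\intercal)$. Let $a(z)\in\mathbb R^h$ list all monomials of degree at most $D$ in $U$ and at most $D$ in $V$. Put
$$\Delta=\Big(1+\frac{km}{D+1}\Big)\Big(1+\frac{kn}{D+1}\Big)\le\frac{4k^2mn}{D^2}.$$
The following proposition is all that we use about the model.

**Proposition 1.** *There is an absolute integer $c_0\ge1$ such that $h\le e^{c_0DL}$ and the following hold.*

*(a) All matrices $a(z)w(z)^\intercal$ lie in an explicit subspace $\mathcal S\subseteq\mathbb R^{h\times d}$ of dimension at most $\Delta h$.*

*(b) For each comparator there is a finite set $\mathcal Z$ with $\|w(z)-w^\star\|\le1/8$ for all $z\in\mathcal Z$, such that for every $j\le h$,*
$$e_j=\sum_{z\in\mathcal Z}c_{jz}\,a(z),\qquad\sum_{z\in\mathcal Z}|c_{jz}|\,\|a(z)\|_1\le e^{c_0DL}$$
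*for some real coefficients $c_{jz}$.*

The proof is given in Section 6.1.

### 3.3. An Example

Let $k=1$ and $W=\alpha\beta^\intercal$. For $D=1$, a typical entry of $a(z)w(z)^\intercal$ is $(\alpha_i\beta_j)(\alpha_{i'}\beta_{j'})$. It appears four times, because we may swap $i$ with $i'$ and $j$ with $j'$. Thus $\Delta\approx mn/4$. In general, a typical entry appears about $(D+1)^2$ times.

Our algorithm will spend $\tilde O(\Delta)$ mistakes to shrink its uncertainty about $a(z)$ by a constant factor per dimension. Part (b) allows this to happen only $O(DL)$ times. The product of these two numbers is $\tilde O(mn/D)$.

## 4. Online Learning of the Bilinear Model

### 4.1. The Algorithm

Fix the absolute constants $\delta=1/200$, $s=2/\delta^2$ and $\varepsilon=1/(8s)$. Set
$$R=c_1L,\quad N=\lceil\Delta\rceil R^2,\quad K=2c_0DL,\quad\Omega=dB,\quad\eta=\delta R/2,$$
and $\mathcal I=\{1-Rd,\dots,N\}$. We choose the absolute integer $c_1$ so that
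$$R\ge\frac{16}{\varepsilon}\ln(1+N\Omega^2),\qquad R\ge\frac4{\delta^2}\big(1+(s+1)\ln(2|\mathcal I|)\big). \tag{2}$$
This is possible because both right-hand sides are $O(L+\ln R)$.

The learner combines a family of experts. Each expert divides its own mistakes into *blocks* of size $N$. Its state consists of an invertible matrix $\Gamma\in\mathbb R^{h\times h}$ and a list of *probes* $\chi\in\mathbb R^h$ with weights $u(\chi)>0$. Repetitions are allowed in the list. Initially $\Gamma=I$, and the probes are $e_1,\dots,e_h$ with weight 1. The state is fixed during a block.

Equip $\Gamma\mathcal S=\{\Gamma Z:Z\in\mathcal S\}$ with the Frobenius inner product. For $x\in\mathbb R^d$, define $M_x:\Gamma\mathcal S\to\mathbb R^h$ by $M_xZ=Zx$. Each index $i\in\mathcal I$ will carry an example $(x_i,y_i)$, a scale $\omega_i>0$ and a matrix $0\preceq C_i\preceq I$. Write
$$A_i=\omega_iC_iM_{x_i},\qquad E_i=I-C_i,\qquad Q_t=\sum_{i\le t}A_i^*A_i .$$
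The indices $i\le0$ are artificial. For them, $x_i$ runs $R$ times through the standard basis of $\mathbb R^d$, with $y_i=1$, $\omega_i=R^{-1/2}$ and $C_i=I$. Since $\sum_j\|Ze_j\|^2=\|Z\|_{\rm F}^2$, the operator $Q_0$ is the identity.

Suppose the block contains $t-1$ mistakes, and an instance $x$ arrives. The expert tentatively sets $x_t=x$. Let $\Lambda=M_xQ_{t-1}^{-1}M_x^*$, and let $\lambda$ be its $(\lfloor\varepsilon h\rfloor+1)$-th largest eigenvalue. Define
$$\omega_t=\min\{\Omega,(R\lambda)^{-1/2}\},\qquad C_t=f(R\omega_t^2\Lambda), \tag{3}$$
where $f(v)=\min\{1,v^{-1/2}\}$ acts on eigenvalues and $0^{-1/2}=\infty$. Put
$$H_{ti}=A_tQ_{t-1}^{-1}A_i^*C_i\quad(i<t),\qquad H_{ti}=0\quad(i\ge t).$$
None of these quantities depends on $y_t$. With $\bar\chi=\chi/\|\chi\|$ and $\bar0=0$, the potential is
$$\Psi_t=\sum_\chi u(\chi)\sum_{i\in\mathcal I}\cosh\Big(\eta\Big\|\sum_{j=1}^ty_jH_{ji}\bar\chi\Big\|\Big)\exp\Big(-\frac{\eta^2}2\sum_{j=1}^t\|H_{ji}\bar\chi\|^2\Big).$$

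**Algorithm 1** One Block of an Expert

1. Set $t=1$.
2. Receive $x$, and compute $\Psi_t$ for $y_t=+1$ and for $y_t=-1$.
3. Predict the label which gives the larger value, with ties going to $+1$.
4. If the prediction is correct, discard $x$. Otherwise keep it with its true label, and increase $t$.
5. If $t\le N$, return to step 2.

### 4.2. The Shrinking Step

At the end of a block, define
$$F_i=\sum_{t=1}^Ny_tH_{ti},\qquad\rho(\chi)=\max_{i\in\mathcal I}\|F_i\bar\chi\| .$$
The expert either *skips* the block and keeps its state, or *accepts* it with a tuple $(\hat\imath_1,\dots,\hat\imath_s)\in\mathcal I^s$.

In the second case, let $\Pi$ be the orthogonal projection onto the sum of the ranges of $E_{\hat\imath_1},\dots,E_{\hat\imath_s}$. The expert sets
$$P=I-(1-\delta)\Pi,\qquad\Gamma\leftarrow P\Gamma .$$
It also replaces each probe $\chi$ by $(2|\mathcal I|)^s$ children $PG\chi$, one for each choice of $i_j\in\mathcal I$ and $\sigma_j\in\{\pm1\}$ in
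$$G=\frac7s\sum_{j=1}^s\sigma_j\,(F_{i_j}+y_{i_j}E_{i_j}). \tag{4}$$
Each child receives the weight $u(\chi)e^{\eta\rho(\chi)}$.

An expert is specified by $K$ distinct block numbers in $\{1,\dots,K+J\}$ and a tuple for each of them. It accepts these blocks and skips the others. After its $K$-th accepted block, it always predicts $+1$.

**Algorithm 2** Online Learning of the Bilinear Model

1. Run all experts in parallel, each with an initial vote of 1.
2. Predict by weighted majority.
3. Halve the vote of every expert that was wrong.

### 4.3. Extensions

We give two extensions, whose bounds are stated in Corollary 7.

The first concerns a finite label set $Y$ and features with $\|\Phi(x,y)-\Phi(x,y')\|_{\rm F}\le1$. For each pair $y<y'$, evaluate the binary learner on $\Phi(x,y)-\Phi(x,y')$. Say that $y$ *beats* $y'$ if the answer is $+1$, and that $y'$ beats $y$ otherwise. The minimax theorem gives a random label $\bar y$ such that
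$$\Pr[\bar y\text{ beats }y]\ge\Pr[y\text{ beats }\bar y]\qquad\text{for every }y .$$
This is the von Neumann winner of Dudík et al. (2015). We predict $\bar y$. If it beats the true label, we pass that pair to the binary learner with its correct sign.

The second replaces $UV^\intercal$ by a known polynomial map $w:\mathbb R^p\to\mathbb R^d$ of fixed degree $q$. This covers low rank tensors and polynomial networks of fixed depth and degree. We assume that the absolute coefficients of each coordinate of $w$ sum to at most $B$, and we compare with parameters $\|z^\star\|_\infty\le1$ of loss at most $J$. The vector $a(z)$ now lists all monomials of degree at most $D$.

## 5. Analyses

We begin with the geometry of a completed block.

**Proposition 2.** *In every completed block the following hold.*

*(a) Each $E_i$ has rank at most $\varepsilon h$.*

*(b) At least $7N/8$ of the indices $t\ge1$ have $\omega_t=\Omega$.*

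*(c) For every $i\in\mathcal I$, $\ \sum_{t=1}^NH_{ti}^*H_{ti}\preceq(2/R)I$.*

*(d) For any $z$, put $v=\Gamma a(z)$, $\tau_i=\omega_i\langle w(z),x_i\rangle$ and $\theta=\sum_{t=1}^Ny_t\tau_t$. Then*
$$\theta\,v=\sum_{i\in\mathcal I}\tau_i\,(F_i+y_iE_i)\,v. \tag{5}$$

The proof is given in Section 6.2. Part (c) does not make the spectral norm of $F_i$ small, since it does not control $\sum_tH_{ti}H_{ti}^*$. It does allow the expert to keep $F_i$ small, on average, on vectors known before the block starts. This is the purpose of the probes.

**Proposition 3.** *Suppose an expert accepts $K$ blocks. Let $\chi_0,\dots,\chi_K$ be probes, each a child of the previous one. Let $\rho_r$ be the value of $\rho(\chi_{r-1})$ in the $r$-th accepted block. Then $\sum_{r=1}^K\rho_r\le\delta K$.*

*Proof.* For any vectors $v,g$,
$$\tfrac12\big(\cosh\|v+g\|+\cosh\|v-g\|\big)\le\cosh\|v\|\cosh\|g\|\le e^{\|g\|^2/2}\cosh\|v\|.$$
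Indeed, $\cosh\sqrt{\cdot}$ is convex. For given norms, the left side is therefore largest when $v$ and $g$ are parallel, and then the first inequality is an equality.

Hence the average of the two candidate values of $\Psi_t$ is at most $\Psi_{t-1}$. A mistake selects the smaller value, so $\Psi_N\le\Psi_0=|\mathcal I|\sum_\chi u(\chi)$. By Proposition 2(c),
$$\sum_\chi u(\chi)e^{\eta\rho(\chi)}\le2|\mathcal I|\,e^{\eta^2/R}\sum_\chi u(\chi).$$
An accepted block thus multiplies the total weight by at most $(2|\mathcal I|)^{s+1}e^{\eta^2/R}$. The initial total weight is $h\le e^K$, and the weight of $\chi_K$ is $\exp(\eta\sum_r\rho_r)$. By (2),
$$\frac1K\sum_r\rho_r\le\frac{1+(s+1)\ln(2|\mathcal I|)}{\eta}+\frac\eta R\le\delta .\qquad\square$$

Now fix the data sequence, a comparator $W^\star$, and its set $\mathcal Z$. Call a completed block *good* if the hinge loss of $W^\star$ on its $N$ mistakes is at most $N/2$. In a good block, the labels prevent much cancellation in $\theta$. This lets us read (5) as an expectation.

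**Proposition 4.** *Each good block has a distribution $\nu$ on $\mathcal I$ with the following property. For every $z\in\mathcal Z$, there is a law of pairs $(i,\sigma)$ with $i\sim\nu$ such that the matrix $G$ in (4), built from $s$ independent pairs, satisfies*
$$\mathbb E[G]\,\Gamma a(z)=\Gamma a(z).$$

*Proof.* For $t\ge1$, let $\mu_t=y_t\langle w^\star,x_t\rangle$ and $\ell_t=[1-\mu_t]_+$. Define
$$b_i=\omega_i\big(|\langle w^\star,x_i\rangle|+\tfrac18\big),\qquad\theta_0=\sum_{t=1}^N\omega_t\big(\mu_t-\tfrac18\big).$$
For every $z\in\mathcal Z$ we have $|\tau_i|\le b_i$ and $\theta\ge\theta_0$. Since $\mu_t\ge1-\ell_t$, Proposition 2(b) gives
$$\theta_0\ge\big(\tfrac78\big)^2\Omega N-\tfrac12\Omega N\ge\tfrac14\Omega N .$$
Since $|\mu_t|\le\mu_t+2\ell_t$,
$$\sum_{t\ge1}b_t\le\theta_0+\tfrac14\Omega N+\Omega N\le6\theta_0 .$$
The artificial indices contribute $\sum_{i\le0}b_i\le2\sqrt R\,dB\le\Omega N/4\le\theta_0$.

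Let $\nu_i=b_i/\sum_jb_j$, which does not depend on $z$. Then $|\tau_i/\theta|\le7\nu_i$. Given $i$, choose $\sigma\in\{\pm1\}$ with mean $\tau_i/(7\nu_i\theta)$. We get $\mathbb E[G]=\sum_i(\tau_i/\theta)(F_i+y_iE_i)$, and (5) completes the proof. $\square$

Thus $G$ fixes $\Gamma a(z)$ in expectation, while $PG$ will be seen to contract the probes faster than $P$ contracts volume. These two facts cannot persist for $K$ good blocks.

**Proposition 5.** *Some expert makes at most $KN+2\,\mathrm{Loss}(W^\star)$ mistakes.*

The proof is given in Section 6.3. We can now state the main result.

**Theorem 6** (Mistake bound)**.** *Algorithm 2 is deterministic and uses time $2^{O(DL^2)}$ per round. On every sequence, and for every comparator $W^\star$, it makes at most*
$$5\,\mathrm{Loss}(W^\star)+O\!\left(\frac{k^2mn}{D}\,L^3\right)$$
*mistakes. The implied constants are absolute.*

*Proof.* The number of experts is $\mathcal E\le((K+J)|\mathcal I|^s)^K=2^{O(DL^2)}$. Each holds at most $h(2|\mathcal I|)^{sK}=2^{O(DL^2)}$ probes, and all matrices have size $2^{O(DL)}$. This gives the running time.

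If the best expert makes $M$ mistakes, weighted majority makes at most $2.41(M+\log_2\mathcal E)$ (Littlestone & Warmuth, 1994). Apply Proposition 5, and note that $\log_2\mathcal E=O(KN)$ and $KN=O(D\Delta L^3)$. $\square$

Because the algorithm is deterministic, the theorem also covers adaptive adversaries. At $D=k\min\{m,n\}$, it recovers the bound of Halving up to logarithmic factors.

**Corollary 7.** *(a) On any fixed multiclass sequence, the expected number of mistakes is at most twice the bound of Theorem 6, where the loss of a round is*
$$\max_{y'\ne y}\,[1-\langle W^\star,\Phi(x,y)-\Phi(x,y')\rangle]_+ .$$
*The time grows by a factor polynomial in $|Y|$.*

*(b) For a polynomial model of degree $q$, let $1\le D\le p$ and $L=\lceil\ln(3pdB(J+1))\rceil$. The number of mistakes is at most*
$$5\,\mathrm{Loss}(w(z^\star))+O_q\big(p^qL^3/D^{q-1}\big),$$
*in time $2^{O_q(DL^2)}$ per round.*

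*Proof.* (a) In each round, $\Pr[\bar y\ne y]\le2\Pr[\bar y\text{ beats }y]$. Whenever $\bar y$ beats $y$, the binary learner receives an example on which it errs. The hinge loss of this example is at most the multiclass loss of the round.

(b) Here $h=\binom{p+D}{D}$, and the entries of $a(z)w(z)^\intercal$ have degree at most $D+q$. So Proposition 1(a) holds with $\Delta=(1+p/(D+1))^q$. We have $\|w(z^\star)\|\le\sqrt dB$, so we use $\sqrt dB$ as the norm bound. For $\|z-z^\star\|_\infty\le1$,
$$\|w(z)-w(z^\star)\|\le q2^q\sqrt d\,B\,\|z-z^\star\|_\infty .$$
Hence the proof of Proposition 1(b) applies with step $\zeta=(16Dq2^q\sqrt dB)^{-1}$. The rest of the analysis is unchanged, with constants depending on $q$. $\square$

We next ask whether $n^2/D$ can be improved. Consider $T$ independent pairs $(\Xi_t,g_t)\in\mathbb R^{n\times n}\times\mathbb R$. Under the *null* law, all entries are independent standard Gaussians. Under the *planted* law, there is a hidden unit vector $v$, each $g_t$ is standard Gaussian, and $\Xi_t$ is a standard Gaussian matrix conditioned on $v^\intercal\Xi_tv=\gamma g_t$. Here $\gamma\in(0,1]$ is a parameter.

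**Proposition 8.** *Let $M\le n^2$ and $T=4M+100$. Suppose a deterministic learner makes at most $M$ mistakes whenever some rank 1 matrix of norm at most $200nT/\gamma$ has zero loss. Then $T$ rounds of this learner distinguish the two laws, with error at most $0.01+o(1)$ under each as $n\to\infty$.*

*Proof.* Answer "null" if some $\|\Xi_t\|_{\rm F}>2n$, an event of probability $o(1)$ under both laws. Otherwise, run the learner on $(\Xi_t/(2n),\operatorname{sign}g_t)$, and answer "planted" exactly when it makes at most $M$ mistakes.

Under the planted law, all $|g_t|\ge1/(100T)$ with probability at least $0.99$. In that case $(200nT/\gamma)vv^\intercal$ has zero loss. Under the null law, the labels are independent fair signs, so at most $M$ mistakes occur with probability at most $e^{-T/8}<0.01$. $\square$

For a random $v$ and a sufficiently small $\gamma=n^{-O(1)}$, Hsieh & Kothari (2022) show that polynomials of degree $\ell$ fail at this task when $T$ is below a constant times $n^2/\ell$. A learner with $n^{2-\epsilon}$ mistakes and time $2^{n^{\epsilon'}}$, where $\epsilon'<\epsilon$, would contradict the running time that their bound predicts. This is evidence rather than proof, since low-degree predictions can fail (Mao, 2026).

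## 6. Proofs

### 6.1. The Proof of Proposition 1

*Proof.* Let $p=k(m+n)$, and note that $p\le2d$ and $D\le d$. We have
$$h=\binom{km+D}{D}\binom{kn+D}{D}\le(p+1)^{2D}=e^{O(DL)} .$$

(a) Expand $a(z)w(z)^\intercal$ as a polynomial in $z$ with matrix coefficients, and let $\mathcal S$ be the span of these coefficients. The degree is at most $D+1$ in each of $U$ and $V$. Thus
$$\dim\mathcal S\le\binom{km+D+1}{D+1}\binom{kn+D+1}{D+1}=\Delta h .$$

(b) The singular value decomposition gives $w^\star=w(z^\star)$ with $\|z^\star\|_\infty\le\sqrt B$. Put
$$\zeta=\frac1{48Dk\sqrt{Bd}},\qquad\mathcal Z=\{z^\star+\zeta\kappa:\ \kappa\in\mathbb Z_{\ge0}^p,\ \|\kappa\|_1\le2D\}.$$
On $\mathcal Z$, each coordinate differs from that of $z^\star$ by at most $2D\zeta\le1$. Each entry of $w(z)-w^\star$ is therefore at most $3k\sqrt B\cdot2D\zeta=1/(8\sqrt d)$ in absolute value, so $\|w(z)-w^\star\|\le1/8$.

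For a polynomial $\phi$ of total degree at most $2D$, Newton's interpolation formula reads
$$\phi(z)=\sum_{\|\kappa\|_1\le2D}(\partial_\zeta^\kappa\phi)(z^\star)\prod_{l=1}^p\binom{(z_l-z_l^\star)/\zeta}{\kappa_l},$$
where $\partial_\zeta^\kappa$ is the iterated forward difference with step $\zeta$. The sum has at most $(p+1)^{2D}$ terms. Each difference is a combination of values of $\phi$ on $\mathcal Z$, with absolute coefficients summing to at most $2^{2D}$. Each product of binomials is a polynomial whose absolute coefficients sum to at most $((1+\sqrt B)/\zeta+2D)^{2D}$.

Consequently, the coefficient in $\phi$ of the $j$-th monomial of $a$ equals $\sum_{z\in\mathcal Z}c_{jz}\phi(z)$. The numbers $c_{jz}$ do not depend on $\phi$, and $\sum_z|c_{jz}|\le e^{O(DL)}$. Taking for $\phi$ each coordinate of $a$ gives $e_j=\sum_zc_{jz}a(z)$. Finally, $\|a(z)\|_1\le h(1+\sqrt B)^{2D}=e^{O(DL)}$ on $\mathcal Z$. $\square$

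### 6.2. The Proof of Proposition 2

*Proof.* For $t\ge1$, let $\Sigma_t=A_tQ_{t-1}^{-1}A_t^*$. By (3), its eigenvalues are $\min\{\omega_t^2\lambda_j,1/R\}$, where $\lambda_j$ are the eigenvalues of $\Lambda$. In particular, $\Sigma_t\preceq I/R$.

(a) For $i\le0$ we have $E_i=0$. For $t\ge1$ we have $R\omega_t^2\lambda\le1$, so at most $\lfloor\varepsilon h\rfloor$ eigenvalues of $C_t$ differ from 1.

(b) If $\omega_t<\Omega$, then $R\omega_t^2\lambda=1$, and more than $\varepsilon h$ eigenvalues of $\Sigma_t$ equal $1/R$. Hence
$$\ln\det Q_t-\ln\det Q_{t-1}=\ln\det(I+\Sigma_t)\ge\frac{\varepsilon h}{2R}.$$
For the other indices this increment is nonnegative. Each $A_t$ has spectral norm at most $\Omega$, so $\ln\det Q_N\le\Delta h\ln(1+N\Omega^2)$. By (2), the number of indices $t\ge1$ with $\omega_t<\Omega$ is at most
$$\frac{2R\Delta}{\varepsilon}\ln(1+N\Omega^2)\le\frac N8 .$$

(c) By the Woodbury identity,
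$$Q_{t-1}^{-1}-Q_t^{-1}=Q_{t-1}^{-1}A_t^*(I+\Sigma_t)^{-1}A_tQ_{t-1}^{-1}\succeq\tfrac12\,Q_{t-1}^{-1}A_t^*A_tQ_{t-1}^{-1}.$$
Let $i_+=\max\{i,0\}$. Summing over $t>i_+$ gives
$$\sum_tH_{ti}^*H_{ti}\preceq2\,C_iA_iQ_{i_+}^{-1}A_i^*C_i .$$
For $i\ge1$ we have $A_iQ_i^{-1}A_i^*\preceq\Sigma_i\preceq I/R$. For $i\le0$ we have $A_iA_i^*\preceq I/R$. Since $C_i^2\preceq I$, the claim follows.

(d) The matrix $Z=v\,w(z)^\intercal$ lies in $\Gamma\mathcal S$, and $A_iZ=\tau_iC_iv$. Since $Q_{t-1}=\sum_{i<t}A_i^*A_i$,
$$\tau_tC_tv=A_tZ=A_tQ_{t-1}^{-1}\sum_{i<t}A_i^*A_iZ=\sum_{i<t}\tau_iH_{ti}v .$$
Multiply by $y_t$, sum over $t$, and substitute $C_t=I-E_t$. As $E_i=0$ for $i\le0$, we obtain (5). $\square$

### 6.3. The Proof of Proposition 5

*Proof.* Consider a random expert which skips every completed block that is not good. It accepts every good block, up to the $K$-th, with $s$ independent indices drawn from the distribution $\nu$ of that block.

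Different blocks consist of different rounds, so at most $2\,\mathrm{Loss}(W^\star)/N\le J$ blocks are skipped. Suppose that, in some outcome, the data sequence ends with fewer than $K$ accepted blocks. Complete its choices with the next block numbers and arbitrary tuples. This specifies an expert of Algorithm 2 with the same predictions. Counting its accepted blocks, its skipped blocks and its unfinished block, it makes at most $KN+2\,\mathrm{Loss}(W^\star)$ mistakes.

It remains to rule out that the random expert always accepts $K$ blocks. Assume that it does. Let $P_r$ be the matrix of its $r$-th accepted block, and let $\Gamma_r=P_r\cdots P_1$.

We first give a lower bound on $\Gamma_K$. By Proposition 2(a), $\det P_r\ge\delta^{s\varepsilon h}=200^{-h/8}\ge2^{-h}$. By Hadamard's inequality and the inequality of arithmetic and geometric means, every outcome satisfies
$$\frac1h\sum_{j=1}^h\|\Gamma_Ke_j\|\ge(\det\Gamma_K)^{1/h}\ge2^{-K}. \tag{6}$$

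For the upper bound, fix $z\in\mathcal Z$. In the $r$-th accepted block, draw two independent samples of $s$ pairs from the law in Proposition 4.

- The indices of the first sample $(\hat\imath_j,\hat\sigma_j)$ serve as the tuple of the expert. They have law $\nu$ for every $z$, so the law of $\Gamma_K$ does not depend on $z$.
- The second sample $(i_j,\sigma_j)$ defines a matrix $G_r$ by (4). It has no effect on the expert.

Given all the first samples, the matrices $G_r$ are independent, and $\mathbb E[G_r]$ fixes $\Gamma_{r-1}a(z)$. By induction on $r$,
$$\Gamma_Ka(z)=\mathbb E\big[P_KG_K\cdots P_1G_1\ \big|\ \text{first samples}\big]\,a(z). \tag{7}$$

Let $\chi_0$ be any standard basis vector, and put $\chi_r=P_rG_r\chi_{r-1}$. Each $\chi_r$ is a child of the probe $\chi_{r-1}$. In the $r$-th accepted block, write
$$S=\frac1s\sum_{j=1}^s\sigma_jy_{i_j}E_{i_j},\qquad\hat S=\frac1s\sum_{j=1}^s\hat\sigma_jy_{\hat\imath_j}E_{\hat\imath_j},\qquad\xi_r=\|(S-\hat S)\bar\chi_{r-1}\|.$$
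Condition on all samples from earlier blocks. This fixes both the current block and $\chi_{r-1}$. Then $S\bar\chi_{r-1}$ and $\hat S\bar\chi_{r-1}$ are independent copies of an average of $s$ i.i.d. vectors of norm at most 1. So the conditional expectation of $\xi_r^2$ is at most $2/s=\delta^2$, and that of $\xi_r$ is at most $\delta$. Therefore
$$\mathbb E\prod_{r=1}^K(\delta+\xi_r)\le(2\delta)^K. \tag{8}$$

The range of $\hat S$ lies in the range of $\Pi$, so $P_r\hat S=\delta\hat S$. It follows that
$$P_rG_r=7\Big(\frac1s\sum_{j=1}^s\sigma_jP_rF_{i_j}+\delta\hat S+P_r(S-\hat S)\Big).$$
Both $P_r$ and $\hat S$ have spectral norm at most 1. Hence
$$\|\chi_r\|\le7(\rho_r+\delta+\xi_r)\|\chi_{r-1}\|\le7(\delta+\xi_r)\,e^{\rho_r/\delta}\,\|\chi_{r-1}\| .$$
By Proposition 3, $\prod_re^{\rho_r/\delta}\le e^K$ in every outcome. Together with (8), this gives
$$\mathbb E\|\chi_K\|\le(14e\delta)^K\le4^{-K}.$$

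Expanding $a(z)$ in the standard basis in (7), we obtain $\mathbb E\|\Gamma_Ka(z)\|\le4^{-K}\|a(z)\|_1$ for every $z\in\mathcal Z$. By Proposition 1(b),
$$\mathbb E\|\Gamma_Ke_j\|\le4^{-K}e^{c_0DL}=4^{-K}e^{K/2}<2^{-K}$$
for every $j$. This contradicts (6). $\square$

## 7. Conclusion

We showed that a rank constraint reduces the mistakes of a subexponential-time learner on adversarial data, with no spectral gap and with only a polylogarithmic price for a small margin. For rank 1 and separable data, the product of the mistake bound and the logarithm of the running time is $\tilde O(mn)$ over the whole range of $D$.

Because of the logarithmic factors, our bound does not improve on cutting plane methods in polynomial time, and it is open whether these factors can be removed. It also remains to handle exponentially large label sets, as in sequential labelling, and to base the lower bound on a worst-case assumption.
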